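\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round,authoryear]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}[1]{\bm 1\{#1\}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\mrd}{\,\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Sensitivity estimation of conditional value at risk for large portfolios: the gain of randomized quasi-Monte Carlo grows with the dimension}
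\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known error rates of randomized quasi-Monte Carlo (RQMC) for the infinitesimal perturbation analysis estimator of conditional value at risk (CVaR) sensitivity approach the Monte Carlo rate as the number $d$ of assets grows. In this paper, we ask what happens to the actual gain over Monte Carlo. For portfolios driven by a common factor, we prove that it tends to infinity. We find the leading term of the mean squared error (MSE), with its constant, for scrambled $(0,m,d+1)$-nets whose size $n$ is polynomial in $d$. Apart from degenerate cases, the MSE is of order $n^{-1}$ for Monte Carlo and at most of order $n^{-1}d^{-1/2}$ for RQMC. It falls to order $n^{-1}d^{-3/2}$ when $m\ge2$ and the expected loss is monotone in the factor. This further reduction comes from estimating the value at risk (VaR): inserting the true VaR multiplies the MSE by a factor of order $d$.
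\end{abstract}

\section{Introduction}

Value at risk (VaR) is a quantile of the loss of a portfolio, and conditional VaR (CVaR) is the mean loss beyond that quantile. Derivatives of CVaR with respect to model parameters or position sizes are needed for hedging, optimization and capital allocation. They are commonly simulated with the infinitesimal perturbation analysis (IPA) estimator of \citet{hong:liu}. It estimates VaR from the sample, and then averages the pathwise derivative of the loss over the scenarios that exceed the estimate.

\citet{he:sens} studied this estimator under randomized quasi-Monte Carlo (RQMC) sampling. For a loss driven by $d$ variables, he proved a mean error of $O(n^{-1/2-1/(4d-2)+\epsilon})$. From this rate and from experiments with one and ten assets, he concluded that the gain over Monte Carlo fades as $d$ grows. For one asset he also compared the estimator with a version that is given the true VaR, and found that the two behave alike.

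Related bounds cover discontinuous integrands \citep{he:wang:2015} and the VaR and CVaR estimators \citep{he:wang:2021}. \citet{liu:2024} improved the variance bound for discontinuous integrands to $O(n^{-1-1/d+\epsilon})$. These results keep $d$ fixed. For a large portfolio the sample size is at most a power of $d$, so that $n^{1/d}\to1$ and the bounds guarantee no gain. Preintegration restores an error rate close to $n^{-1}$ \citep{he:cond,gilbert}, but it changes the estimator and locates the discontinuity anew for every scenario. The closest theoretical work with $d\to\infty$ that we know is \citet{hoyt:owen}. They showed that a jump can make the mean dimension of a ridge function grow like $\sqrt d$, which again suggests that many assets are harmful.

We ask how the gain of the unmodified IPA estimator depends on the number of assets, and whether knowing VaR helps. We answer both questions for one-factor portfolios, a class that contains the correlated Portfolio~B of \citet{he:sens}. Table~\ref{tab} shows the orders of the mean squared error (MSE). There are two main findings.
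\begin{itemize}
\item The gain of RQMC over Monte Carlo grows at least like $d^{1/2}$. It grows like $d^{3/2}$ when the expected loss is monotone in the factor, and about $d^2$ points suffice for this. We obtain the leading constants in closed form, also for the VaR and CVaR estimators.
\item In the monotone case, replacing the estimated VaR by the true one multiplies the RQMC MSE by a factor of order $d$. Under Monte Carlo the same replacement changes only a constant.
\end{itemize}

\begin{table}[ht]
\centering
\caption{Order of $n\times\mathrm{MSE}$ for CVaR sensitivity as $d\to\infty$, when the constants in Theorems~\ref{thm:general} and~\ref{thm:balanced} do not vanish.}\label{tab}
\medskip
\begin{tabular}{lccc}
\toprule
 & Monte Carlo & Latin hypercube & Nets, $m\ge2$\\
\midrule
True VaR & $1$ & $d^{-1/2}$ & $d^{-1/2}$\\
Estimated VaR, general case & $1$ & $d^{-1/2}$ & $d^{-1/2}$\\
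Estimated VaR, monotone case & $1$ & $d^{-1}$ & $d^{-3/2}$\\
\bottomrule
\end{tabular}
\end{table}

The mechanism combines three known facts. The loss of a large portfolio is close to its conditional mean given the factor \citep{gordy}. Latin hypercubes, orthogonal arrays and nets remove the low-order components of an integrand \citep{stein,owen:1994,owen:1997a}. Finally, estimating VaR centers the pathwise derivative at the VaR sensitivity, as the limiting variance in \citet{hong:liu} shows; that an estimated parameter can beat the true one is an old observation in statistics \citep{pierce}. By the first two facts, only a layer of width $d^{-1/2}$ around the VaR level contributes to the RQMC variance. In the monotone case, the third shrinks the integrand on that layer from order $1$ to order $d^{-1/2}$.

Two difficulties arise in making this precise. The layer contains interactions of all orders, and we need the exact mass of those that the net does not remove. We compute it with a noise generating function, as is done for the majority function in \citet[Chapter~5]{odonnell}. The estimator is also nonlinear, and Chebyshev's inequality is too weak to discard the rare large errors of the estimated VaR. We exclude them by using the random permutation of the first digit of the factor.

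Section~\ref{sec:back} describes the estimators and the portfolio model. Section~\ref{sec:main} derives the MSE formulas. Section~\ref{sec:ex} applies them to option portfolios and treats the principal components construction. Section~\ref{sec:concl} concludes, and two technical lemmas are proved in the Appendix.

\section{Background and Large Portfolio Model}\label{sec:back}

Let $L=L(\theta)$ be a loss with distribution function $F$, and let $L'=\partial L/\partial\theta$. Fix $\alpha\in(0,1)$. The VaR and the CVaR are
$$v=\inf\{w:F(w)\ge\alpha\},\qquad c_\alpha=v+\frac{\E(L-v)^+}{1-\alpha}.$$
Suppose that $L$ is almost surely differentiable in $\theta$ with an integrable Lipschitz constant, that $v$ is differentiable in $\theta$, and that $\PP(L=v)=0$. \citet{hong:liu} showed that the derivative of $c_\alpha$ is then
$$\mu=\frac{\E[L'\ind{L>v}]}{1-\alpha}.$$
We take $\mu$ as the target. Of the conditions just listed we use only $\PP(L=v)=0$, which is assumed throughout.

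Given observations $(L_i,L_i')$, $1\le i\le n$, let $\hat F_n$ be the empirical distribution function of the $L_i$. Put $\hat v_n=\inf\{w:\hat F_n(w)\ge\alpha\}$ and
$$\hat c_n=\hat v_n+\frac{\sum_i(L_i-\hat v_n)^+}{n(1-\alpha)},\qquad
\hat\mu_n=\frac{\sum_iL_i'\ind{L_i>\hat v_n}}{n(1-\alpha)},\qquad
\tilde\mu_n=\frac{\sum_iL_i'\ind{L_i>v}}{n(1-\alpha)}.$$
Here $\hat\mu_n$ is the IPA estimator, and $\tilde\mu_n$ is the unbiased version called RQMC2 in \citet{he:sens}.

Let $\bm u=(u_0,\dots,u_d)$ be uniform on $(0,1)^{d+1}$, and let $\Phi$ and $\varphi$ be the standard normal distribution function and density. The common factor is $z=\Phi^{-1}(u_0)$, and the idiosyncratic risks are $y_j=\Phi^{-1}(u_j)$. The loss per position and its derivative are
$$L=G(z,\bm y)=\frac1d\sum_{j=1}^dg_j(z,y_j),\qquad L'=H(z,\bm y)=\frac1d\sum_{j=1}^dh_j(z,y_j).$$
The positions may differ from one another and may depend on $d$. The normalization by $1/d$ has no effect on ratios of MSEs. Put
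$$\ell(z)=\E[L\mid z],\qquad \eta(z)=\E[L'\mid z].$$
Let $v_*$ be the VaR of $\ell(z)$, and let $\cZ=\{a:\ell(a)=v_*\}$ be the set of crossing points. A dot denotes a derivative in $z$. The constant $K$ below does not depend on $d$.

\begin{assumption}\label{as:smooth}
The functions $g_j$ and $h_j$ are in $C^2(\mathbb R^2)$. Their partial derivatives of orders $0$, $1$ and $2$ are bounded in absolute value by $Ke^{K(|z|+|y|)}$.
\end{assumption}

\begin{assumption}\label{as:cross}
If $|\ell(z)-v_*|\le1/K$, then $|z|\le K$ and $|\dot\ell(z)|\ge1/K$. Moreover, $d^{-1}\sum_j\Var g_j(a,y_j)\ge1/K$ for every $a\in\cZ$.
\end{assumption}

Under these assumptions $\{|\ell-v_*|\le1/K\}$ is a nonempty disjoint union of compact intervals $I_a\ni a$, $a\in\cZ$. Each is mapped monotonically onto $[v_*-1/K,v_*+1/K]$. Since $\dot\ell$ is bounded on $[-K,K]$, the crossing points are uniformly separated and their number is bounded. Also $\PP(\ell(z)\le v_*)=\alpha$.

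For $a\in\cZ$, define
$$\omega_a=\frac{\varphi(a)}{|\dot\ell(a)|},\qquad \omega=\sum_{a\in\cZ}\omega_a,\qquad \lambda=\frac1\omega\sum_{a\in\cZ}\omega_a\eta(a),\qquad \beta_a=\frac{\dot\eta(a)}{\dot\ell(a)}.$$
Thus $\omega$ is the density of $\ell(z)$ at $v_*$, and $\lambda=\E[\eta(z)\mid\ell(z)=v_*]$. The idiosyncratic fluctuations at $a$ are the centered variables
$$X_a=\sqrt d\,\{G(a,\bm y)-v_*\},\qquad Y_a=\sqrt d\,\{H(a,\bm y)-\eta(a)\}.$$
We describe their covariance by
$$s_a^2=\Var X_a,\qquad \gamma_a=\Cov(X_a,Y_a)/s_a^2,\qquad \nu_a^2=\Var(Y_a-\gamma_aX_a).$$
All these numbers are bounded uniformly in $d$, and $\omega_a$ and $s_a$ are bounded away from zero. Every moment of $L$ and $L'$ is bounded uniformly in $d$. The same holds for $X_a$ and $Y_a$ by the Marcinkiewicz--Zygmund inequality.

\begin{definition}
The problem is \emph{balanced} if $\eta(a)=\lambda$ for all $a\in\cZ$.
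\end{definition}

If $\ell$ is monotone, there is one crossing point and the problem is balanced for every parameter $\theta$. This includes the Euler allocation to a subportfolio, for which $h_j=g_j$ on the subportfolio and $h_j=0$ elsewhere.

\section{RQMC-based Estimation for Large Portfolios}\label{sec:main}

\subsection{Scrambled nets in a large base}

For points $\bm u_1,\dots,\bm u_n$ and an integrand $f$, write
$$\hat I_n(f)=\frac1n\sum_{i=1}^nf(\bm u_i),\qquad e_n(f)=\hat I_n(f)-\E f(\bm u).$$
We use $\|\cdot\|$ for the $L^2$ norm. A $(0,m,s)$-net in base $b$ consists of $n=b^m$ points of $[0,1)^s$, with exactly one point in every $b$-adic box of volume $b^{-m}$. Such nets exist for every prime $b\ge s$ \citep{faure}.

We randomize by the nested scrambling of \citet{owen:1995}. Each digit of each coordinate is permuted by a uniform random permutation, drawn independently for every coordinate and every string of preceding digits. The result is almost surely again a net, and each point is uniform on the cube. For $m=1$ it is a Latin hypercube sample.

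Let $P_l$ denote conditional expectation given the first $l$ digits of one coordinate, with $P_{-1}=0$. For $\kappa\in\mathbb N_0^s$, put $|\kappa|=\sum_j\kappa_j$ and
$$\sigma_\kappa^2(f)=\Big\|\bigotimes_j(P_{\kappa_j}-P_{\kappa_j-1})f\Big\|^2,\qquad V_m(f)=\sum_{|\kappa|>m}\sigma_\kappa^2(f).$$
Then $\sqrt{V_m}$ is a seminorm, and $V_m(f)\le\|f\|^2$. The next statement is a direct consequence of the variance formula of \citet{owen:1997a,owen:1997b}.

\begin{proposition}\label{prop:owen}
For a scrambled $(0,m,s)$-net in base $b\ge3$ and any square integrable $f$,
$$\big|\,n\,\E e_n(f)^2-V_m(f)\big|\le\frac{2\cdot3^m}{b-1}\,V_m(f).$$
\end{proposition}

\begin{proof}
Owen's formula reads $n\,\E e_n(f)^2=\sum_{\kappa\ne0}\Gamma_\kappa\sigma^2_\kappa(f)$, where
$$\Gamma_\kappa=\frac1n\sum_{i,i'}\prod_{j:\kappa_j>0}\frac{b\,N_{ii'j}(\kappa_j)-N_{ii'j}(\kappa_j-1)}{b-1}.$$
Here $N_{ii'j}(l)$ indicates that points $i$ and $i'$ share the first $l$ digits of coordinate $j$. Let $k$ be the number of nonzero entries of $\kappa$, and let $q=m-|\kappa|+k\le m$. A $b$-adic box of volume $b^{-p}$ that contains a point of the net contains $\max(b^{m-p},1)$ points. Expanding the product therefore gives
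$$\Gamma_\kappa=(b-1)^{-k}\sum_{l=0}^k\binom kl(-1)^{k-l}\max(b^q,b^l).$$
If $|\kappa|\le m$, then $q\ge k$ and $\Gamma_\kappa=0$. If $|\kappa|>m$, then $q<k$. Replacing the maximum by $b^l$ turns the right side into $1$. Hence $\Gamma_\kappa=1$ for $q\le0$, and otherwise $|\Gamma_\kappa-1|\le b^q\{2/(b-1)\}^{k}\le2\cdot3^m/(b-1)$.
\end{proof}

\begin{assumption}\label{as:net}
The sample size satisfies $d^2\le n\le d^K$. Under RQMC the points form a scrambled $(0,m,d+1)$-net in a base $b>d$, where $m\ge1$ does not depend on $d$. Under Monte Carlo they are independent and uniform.
\end{assumption}

For $m\ge2$ one may take for $b$ the least prime above $d$. Assumptions~\ref{as:smooth}, \ref{as:cross} and~\ref{as:net} are in force for the rest of this section, and all limits are taken as $d\to\infty$. Under either sampling scheme,
\begin{equation}\label{eq:crude}
\E e_n(f)^2=O(\|f\|^2/n)\quad\text{uniformly in }f.
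\end{equation}

\subsection{The loss near VaR}

Call a quantity \emph{negligible} if it is $O(d^{-p})$ for every $p$. Fix $\epsilon\in(0,1/100]$ and set
$$\delta=d^{-1/2+\epsilon},\qquad r=d^{-2/3},\qquad T=(\log d)^{3/4},\qquad W=[v_*-r,v_*+r].$$
Note that $\delta^2=o(r)$, $r=o(\delta)$ and $e^{T}=d^{o(1)}$, and that $\PP(|z|>T)$ is negligible. Let $\cG$ be the set of $\bm y\in[-T,T]^d$ for which $G-\ell$, $H-\eta$ and their first derivatives in $z$ are bounded by $\delta$ on $|z|\le T$. Let $\cE=\{|z|\le T,\ \bm y\in\cG\}$.

\begin{lemma}\label{lem:local}
The following hold for large $d$.

\emph{(a)} The complement of $\cE$ has negligible probability.

\emph{(b)} Let $\bm y\in\cG$ and $w\in W$. In $[-T,T]$, the equation $G(z,\bm y)=w$ has one root $z_a=z_a(w,\bm y)$ in each $I_a$ and no other root. Moreover,
\begin{align}
z_a-a&=\frac{w-v_*-X_a/\sqrt d}{\dot\ell(a)}+O(\delta^2)=O(\delta),\label{eq:root}\\
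H(z,\bm y)&=\eta(a)+\dot\eta(a)(z-a)+Y_a/\sqrt d+O(\delta^2)\quad\text{if }z-a=O(\delta).\label{eq:H}
\end{align}
For all but finitely many $z\in[-T,T]$,
\begin{equation}\label{eq:ind}
\ind{G(z,\bm y)\le w}-\ind{\ell(z)\le v_*}=\sum_{a\in\cZ}\sgn\dot\ell(a)\,\big(\ind{z\le z_a}-\ind{z\le a}\big).
\end{equation}

\emph{(c)} For $w\in W$, $F(w)=\alpha+\omega(w-v_*)+O(\delta^2)$. In particular, $v=v_*+O(\delta^2)$.

\emph{(d)} Let $(M,M')=(1,\delta)$ in general, and $(M,M')=(\delta,r)$ in the balanced case. Then $L'-\lambda=O(M)$ on $\cE\cap\{L\in W\}$. For every interval $J\subset W$,
$$\PP(\cE,\ L\in J)=(\omega+O(\delta))|J|,\qquad \E[(L'-\lambda)\bm 1_{\cE}\ind{L\in J}]=O(M'|J|).$$
\end{lemma}

\begin{proof}
(a) For fixed $|z|\le T$ and $i\le2$, the variable $\partial_z^i(G-\ell)$ is an average of $d$ independent centered terms. By the Marcinkiewicz--Zygmund inequality, its $L^p$ norm is $O(e^{KT}d^{-1/2})$ for each $p\ge2$. Now use $\sup_{|z|\le T}|f(z)|\le|f(0)|+\int_{-T}^T|\dot f|$. For $i\le1$, it shows that the supremum over $|z|\le T$ has $L^p$ norm at most $d^{-1/2+o(1)}$. The same holds for $H-\eta$. Markov's inequality with large $p$, and a union bound for the events $|y_j|>T$, give the claim.

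(b) A root satisfies $|\ell(z)-v_*|\le2\delta$, so it lies in some $I_a$ within $2K\delta$ of $a$. On $I_a$ the derivative $\partial_zG$ has the sign of $\dot\ell(a)$, and $G-w$ has opposite signs at the two ends. This gives the roots and \eqref{eq:ind}. For $z-a=O(\delta)$ we have $\partial_zG=\dot\ell(a)+O(\delta)$ and $\partial_zH=\dot\eta(a)+O(\delta)$. The mean value theorem gives \eqref{eq:root} and \eqref{eq:H}.

(c) By \eqref{eq:root},
\begin{equation}\label{eq:Phi}
\sgn\dot\ell(a)\,\{\Phi(z_a)-\Phi(a)\}=\omega_a(w-v_*-X_a/\sqrt d)+O(\delta^2).
\end{equation}
Since $X_a$ and $Y_a$ are centered, (a) shows that $\E[X_a\bm 1_\cG]$ and $\E[Y_a\bm 1_\cG]$ are negligible. Integrating \eqref{eq:ind} over $\cE$ gives the expansion of $F$. The claim on $v$ follows because $\delta^2=o(r)$.

(d) For bounded $\phi$, the substitution $w=G(z,\bm y)$ gives
$$\E[\phi\bm 1_\cE\ind{L\in J}]=\int_J\sum_{a\in\cZ}\E\Big[\phi(z_a,\bm y)\frac{\varphi(z_a)}{|\partial_zG(z_a,\bm y)|}\bm 1_\cG\Big]\mrd w.$$
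The fraction equals $\omega_a+O(\delta)$, which settles $\phi=1$. By \eqref{eq:root} and \eqref{eq:H},
$$H(z_a,\bm y)-\lambda=\eta(a)-\lambda+\beta_a(w-v_*)+(Y_a-\beta_aX_a)/\sqrt d+O(\delta^2),$$
and this is $\eta(a)-\lambda+O(\delta)$. The general bounds follow from $\sum_a\omega_a(\eta(a)-\lambda)=0$. In the balanced case the expression is $O(\delta)$, and its integral over $\cG$ is $O(r+\delta^2)=O(r)$. The error $O(\delta)$ in the fraction adds only $O(\delta^2)$.
\end{proof}

\subsection{Variance for a fixed threshold}

For a number $c$ that is bounded uniformly in $d$, let $f_c=(L'-c)\ind{L>v}$ and
$$\zeta_0=(\eta(z)-c)\ind{\ell(z)>v_*},\qquad \zeta_j=\big(h_j(z,y_j)-\E[h_j(z,y_j)\mid z]\big)\ind{\ell(z)>v_*}.$$
The constants in our results are
$$A_m=\frac{4^{1-m}}{\sqrt\pi}\binom{2m-2}{m-1},\qquad \Lambda=\frac1d\sum_{j=1}^d\E\Var(\zeta_j\mid y_j),$$
and, for $m\ge2$,
\begin{equation}\label{eq:B}
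B_{a,m}=\nu_a^2+(\gamma_a-\beta_a)^2s_a^2+\frac{\nu_a^2+(3\gamma_a-\beta_a)^2s_a^2/6}{2m-3}.
\end{equation}

\begin{proposition}\label{prop:var}
We have $\|f_c-\zeta_0\|\to0$ and
\begin{equation}\label{eq:jump}
\sqrt d\,V_m(f_c)=A_m\sum_{a\in\cZ}\omega_as_a(\eta(a)-c)^2+o(1).
\end{equation}
In the balanced case, $d\,V_1(f_\lambda)=\Lambda+o(1)$ if $m=1$, and
\begin{equation}\label{eq:kink}
d^{3/2}\,V_m(f_\lambda)=A_m\sum_{a\in\cZ}\omega_as_aB_{a,m}+o(1)\qquad\text{if }m\ge2.
\end{equation}
\end{proposition}

\begin{proof}
Split $f_c$ into a bulk term $f^\circ=(L'-c)\ind{\ell(z)>v_*}$ and a layer term $\Delta=f_c-f^\circ$.

\emph{Step 1: the bulk.} We have $f^\circ=\zeta_0+d^{-1}\sum_{j\ge1}\zeta_j$. Since $\E[\zeta_j\mid z]=0$, the components of $\zeta_j$ have $\kappa_j\ge1$ and involve only the coordinates $0$ and $j$. Therefore
$$V_m(f^\circ)=V_m(\zeta_0)+d^{-2}\sum_{j\ge1}V_m(\zeta_j).$$
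The quantity $V_m$ vanishes on step functions of $u_0$ with mesh $1/n$. If $m\ge2$, it also vanishes on step functions of $(u_0,u_j)$ with mesh $1/b$. Lemma~\ref{lem:step} thus gives $V_m(\zeta_0)=O(n^{-1+\epsilon})$, and $V_m(\zeta_j)=O(b^{-1+\epsilon})$ if $m\ge2$.

If $m=1$, the components of $\zeta_j$ with $\kappa_0\ge1$ contribute $\E\Var(\zeta_j\mid y_j)$. Those with $\kappa_0=0$ and $\kappa_j\ge2$ contribute $O(b^{-1+\epsilon})$, by the same lemma. Hence
\begin{equation}\label{eq:bulk}
V_m(f^\circ)=\ind{m=1}\,\Lambda/d+O(d^{-2+2\epsilon}).
\end{equation}

\emph{Step 2: the layer.} Put $x_a=\sqrt d\,\dot\ell(a)(z-a)$ and $\chi(x,X)=\ind{x+X>0}-\ind{x>0}$. Let $\Psi=\sum_a\Psi_a$ with $\Psi_a=\psi_a(x_a,Y_a)\chi(x_a,X_a)$. We consider two choices:
$$\text{(i)}\quad\psi_a=\eta(a)-c;\qquad\qquad\text{(ii)}\quad\psi_a(x,Y)=\beta_ax+Y.$$
The second is used in the balanced case with $c=\lambda$. For both,
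\begin{equation}\label{eq:dom}
|\Psi_a|=O(1+|X_a|+|Y_a|)\,\ind{|x_a|\le|X_a|}.
\end{equation}

Fix $\bm y\in\cG$, and apply \eqref{eq:root} and \eqref{eq:ind} with $w=v=v_*+O(\delta^2)$. On $[-T,T]$, the functions $\ind{L>v}-\ind{\ell(z)>v_*}$ and $\sum_a\chi(x_a,X_a)$ are both supported within $O(\delta)$ of $\cZ$. They differ on a set of length $O(\delta^2)$. Within $O(\delta)$ of $a$, \eqref{eq:H} gives $L'-c=\psi_a+O(\delta)$ in case (i). In case (ii) it gives $L'-\lambda=\psi_a/\sqrt d+O(\delta^2)=O(\delta)$. The complement of $\cE$ contributes a negligible amount, so
\begin{equation}\label{eq:layer}
\begin{aligned}
\|\Delta-\Psi\|^2&=O(\delta^2)=o(d^{-1/2})&&\text{in case (i)},\\
\|\Delta-\Psi/\sqrt d\|^2&=O(\delta^4)=o(d^{-3/2})&&\text{in case (ii)}.
\end{aligned}
\end{equation}
Given $\bm y$, the event in \eqref{eq:dom} has probability $O(|X_a|/\sqrt d)$. Thus $\|\Psi\|^2=O(d^{-1/2})$. Together with \eqref{eq:bulk}, \eqref{eq:layer} and $\|f^\circ-\zeta_0\|^2=O(1/d)$, this proves the claims on $\|f_c-\zeta_0\|$ and on $V_1(f_\lambda)$. It also reduces \eqref{eq:jump} and \eqref{eq:kink} to evaluating $\sqrt d\,V_m(\Psi)$.

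\emph{Step 3: a generating function.} It suffices to argue along a subsequence on which $|\cZ|$ is constant, and on which $c$, $a$, $\dot\ell(a)$, $\eta(a)$, $\beta_a$ and the covariance matrix $\Sigma_a$ of $(X_a,Y_a)$ converge. We keep the same symbols for the limits.

Fix $t\in(0,1)$, and let $N_0,\dots,N_d$ be independent with $\PP(N_j\ge l)=t^l$ for $l\ge0$. Form $\bm u^*$ by keeping the first $N_j$ digits of each $u_j$ and redrawing the others. A star denotes evaluation at $\bm u^*$. This operation multiplies the component $\kappa$ by $t^{|\kappa|}$ in conditional mean, so $\E[\Psi\Psi^*]=\sum_\kappa t^{|\kappa|}\sigma_\kappa^2(\Psi)$. Consequently,
\begin{equation}\label{eq:gf}
\sum_{k\ge0}t^kV_k(\Psi)=\frac{\E\Psi^2-\E[\Psi\Psi^*]}{1-t}.
\end{equation}

If $N_j=0$, then $y_j$ and $y_j^*$ are independent. If $N_j\ge1$, they come from the same interval of length $1/b$. In that case Lemma~\ref{lem:step} shows that $g_j(a,y_j)-g_j(a,y_j^*)$ has mean square $O(b^{-1+\epsilon})$, and likewise for $h_j$. By Lyapunov's theorem, $(X_a,Y_a,X_a^*,Y_a^*)$ converges in law to a centered normal vector $(X,Y,X^*,Y^*)$. Each of its two halves has covariance $\Sigma_a$, and their cross-covariance is $t\Sigma_a$.

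If $N_0=0$, then $z$ and $z^*$ are independent. By \eqref{eq:dom}, this event contributes $O(1/d)$ to $\E[\Psi\Psi^*]$. Suppose now that $N_0\ge1$, so that $|u_0-u_0^*|\le1/b$. For $a\ne a'$, the product $\Psi_a\Psi_{a'}^*$ vanishes unless $|X_a|+|X_{a'}^*|$ exceeds a fixed multiple of $\sqrt d$. Its expectation is therefore negligible.

For $a=a'$, we integrate over $x=x_a$. The density of $x_a$, multiplied by $\sqrt d$, is bounded and tends to $\omega_a$. For fixed $x\ne0$ we have $x_a^*=x+O(\sqrt d/b)\to x$. The limit law does not charge the discontinuities of the integrand, because $s_a>0$, and all moments are bounded. Hence $\E[\Psi_a\Psi_a^*\mid x_a=x,\,N_0\ge1]$ converges to its normal counterpart. By \eqref{eq:dom}, it is $O(1/(1+x^2))$ uniformly in $d$. Dominated convergence gives
$$\sqrt d\,\E[\Psi\Psi^*]\to t\sum_a\omega_aQ_a(t),\qquad Q_a(t)=\E\int_{\mathbb R}\psi_a(x,Y)\psi_a(x,Y^*)\chi(x,X)\chi(x,X^*)\mrd x.$$
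The same argument with $\bm u^*=\bm u$ gives $\sqrt d\,\E\Psi^2\to\sum_a\omega_aQ_a(1)$. By \eqref{eq:gf},
\begin{equation}\label{eq:gflim}
\sum_{k\ge0}t^k\sqrt d\,V_k(\Psi)\to\sum_a\omega_a\Big\{Q_a(1)+t\,\frac{Q_a(1)-Q_a(t)}{1-t}\Big\},\qquad 0<t<1.
\end{equation}
The coefficients on the left are bounded uniformly in $k$ and $d$. Hence each converges to the corresponding Taylor coefficient on the right.

\emph{Step 4: the normal integral.} Drop the index $a$, and write $2\chi\chi^*=\chi^2+\chi^{*2}-(\chi-\chi^*)^2$. Since $\E[Y^*\mid X,Y]=tY$, the first two terms contribute an affine function of $t$ to $Q(t)$. In case (i) this function is constant. The last term contributes $-D(t)$, where
$$D(t)=\frac12\,\E\int\psi\psi^*(\chi-\chi^*)^2\mrd x,\qquad D(1)=0.$$
So the coefficient of $t^m$ in the braces of \eqref{eq:gflim} equals the coefficient of $t^{m-1}$ in $D(t)/(1-t)$. This holds for $m\ge1$ in case (i), and for $m\ge2$ in case (ii).

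Let $(\bar X,\bar Y)$ be the half sum and $(\tilde X,\tilde Y)$ the half difference of $(X,Y)$ and $(X^*,Y^*)$. They are independent, with covariances $(1+t)\Sigma/2$ and $(1-t)\Sigma/2$. Almost everywhere, $(\chi-\chi^*)^2=\ind{|x+\bar X|<|\tilde X|}$. Also $\E|\tilde X|=s\sqrt{(1-t)/\pi}$. In case (i), therefore,
$$D(t)=(\eta(a)-c)^2\,s\sqrt{(1-t)/\pi}.$$
In case (ii) we have $\psi\psi^*=(\beta x+\bar Y)^2-\tilde Y^2$, so
$$D(t)=\E\big[|\tilde X|\{(\bar Y-\beta\bar X)^2-\tilde Y^2\}+\beta^2|\tilde X|^3/3\big].$$
The required moments are
\begin{gather*}
\E(\bar Y-\beta\bar X)^2=\tfrac12(1+t)\{\nu^2+(\gamma-\beta)^2s^2\},\\
\E|\tilde X|^3=(1-t)s^2\,\E|\tilde X|,\qquad \E[|\tilde X|\tilde Y^2]=(1-t)(\gamma^2s^2+\nu^2/2)\,\E|\tilde X|.
\end{gather*}
Collecting terms,
$$D(t)=s\sqrt{\frac{1-t}\pi}\,\Big[\nu^2+(\gamma-\beta)^2s^2-(1-t)\Big\{\nu^2+\frac{(3\gamma-\beta)^2s^2}6\Big\}\Big].$$
The coefficients of $t^{m-1}$ in $(1-t)^{-1/2}$ and in $(1-t)^{1/2}$ are $\sqrt\pi A_m$ and $-\sqrt\pi A_m/(2m-3)$. This proves \eqref{eq:jump} and \eqref{eq:kink}.
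\end{proof}

\subsection{The effect of estimating VaR}

We first show that $\hat v_n$ stays well inside the layer, except on an event too rare to affect the MSE.

\begin{lemma}\label{lem:loc}
Under RQMC or Monte Carlo, the following hold outside an event of negligible probability: all $n$ points lie in $\cE$, $\hat v_n\in W$, and $0\le\hat F_n(\hat v_n)-\alpha\le1/n$.
\end{lemma}

\begin{proof}
The first claim follows from Lemma~\ref{lem:local}(a) and $n\le d^K$. For the second, fix $w=v_*\pm r$. Since $d^{-0.7}=o(r)$, it suffices to show that
\begin{equation}\label{eq:goal}
\hat F_n(w)=\alpha+\omega(w-v_*)+O(d^{-0.7})
\end{equation}
outside an event of negligible probability. Under Monte Carlo this follows from Lemma~\ref{lem:local}(c), Hoeffding's inequality and $n\ge d^2$.

Under RQMC, condition on $\bm y_1,\dots,\bm y_n\in\cG$. The scrambling of coordinate $0$ is independent of these vectors. Fix $a\in\cZ$, and put $p_i=\Phi(z_a(w,\bm y_i))=\Phi(a)+O(\delta)$. We claim that, outside an event of negligible probability,
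\begin{equation}\label{eq:perm}
\frac1n\sum_i\ind{u_{i0}\le p_i}=\frac1n\sum_ip_i+O(d^{-0.7}).
\end{equation}
Let $D_i$ be the first digit of coordinate $0$ of point $i$ before scrambling, and let $\Pi$ be the permutation applied to it. The left side of \eqref{eq:perm} lies between $S_1$ and $S_0$, where
$$S_\iota=\frac1n\sum_i\ind{\Pi(D_i)+\iota\le bp_i}=\sum_{k=0}^{b-1}R_k(\Pi^{-1}(k)),\qquad R_k(l)=\frac{\#\{i:D_i=l,\ k+\iota\le bp_i\}}n.$$
Both sums have mean $n^{-1}\sum_ip_i+O(1/b)$. Each first digit occurs $n/b$ times. Hence $0\le R_k\le1/b$, and $R_k$ is a constant function except for the $O(\delta b)$ values of $k$ nearest to $b\Phi(a)$.

Following \citet{maurey}, reveal $\Pi^{-1}(k)$ for these values of $k$ one at a time. The conditional laws given two different outcomes of a step are coupled by a transposition, which changes at most two terms of the sum. The martingale differences are therefore at most $2/b$. By Azuma's inequality, for some constant $C$,
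$$\PP(|S_\iota-\E S_\iota|>d^{-0.7})\le2\exp\{-d^{-1.4}b/(C\delta)\}\le2\exp(-d^{0.09}/C).$$
This proves \eqref{eq:perm}.

Every coordinate of the net has one point in each interval $[k/n,(k+1)/n)$. Thus the sample averages of $\ind{\ell(z)\le v_*}$ and $\ind{z\le a}$ are $\alpha+O(1/n)$ and $\Phi(a)+O(1/n)$. When all points lie in $\cE$, averaging \eqref{eq:ind} and using \eqref{eq:perm} and \eqref{eq:Phi} gives
$$\hat F_n(w)=\alpha+\omega(w-v_*)-\sum_a\frac{\omega_a}d\sum_{j=1}^de_n\big(g_j(a,y_j)\big)+O(d^{-0.7}).$$
Clipping $y_j$ to $[-T,T]$ leaves the sample values of $g_j(a,y_j)$ unchanged and alters its mean by a negligible amount. The clipped function has variation at most $d^{o(1)}$. By Koksma's inequality, $|e_n(g_j(a,y_j))|\le d^{o(1)}/n$, and \eqref{eq:goal} follows.

For the last claim we rule out ties, much as in the appendix of \citet{he:sens}. Different points have different strings of first $m$ digits in coordinate $0$. Given these digits and the $\bm y_i$, the variables $u_{i0}$ are independent and continuous. They are also independent and continuous under Monte Carlo. By Lemma~\ref{lem:local}(b), almost surely no two points in $\cE$ have the same loss in $W$. Hence $\hat F_n(\hat v_n)=\lceil n\alpha\rceil/n$.
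\end{proof}

The next lemma is a representation of the type of \citet{bahadur}, with remainders that are small in $d$.

\begin{lemma}\label{lem:lin}
Let
$$R_v=\omega(\hat v_n-v)-e_n(\ind{L>v}),\qquad R_\mu=(1-\alpha)(\hat\mu_n-\mu)-e_n(f_\lambda).$$
Under RQMC or Monte Carlo, $\|R_v\|+\|R_\mu\|=O(n^{-1/2}d^{-1/3}\log d)$. In the balanced case,
$$\|R_\mu\|=O\big(r\|\hat v_n-v\|+n^{-1/2}\delta\,d^{-1/3}\log d\big).$$
\end{lemma}

\begin{proof}
Both remainders are $O(1+\max_i|L_i|+\max_i|L_i'|)$, so their fourth moments are $O(n)$. By the Cauchy--Schwarz inequality, the exceptional event of Lemma~\ref{lem:loc} contributes a negligible amount. We work outside it.

Let $J=(\min(v,\hat v_n),\max(v,\hat v_n)]\subset W$. For a function $\phi$, put
$$\Omega(\phi)=\sup_{J'}\big|e_n(\phi\bm 1_\cE\ind{L\in J'})\big|,$$
where $J'$ runs over the subintervals of $W$. On the one hand,
$$\hat F_n(\hat v_n)-\hat F_n(v)=e_n(\ind{L>v})+O(1/n).$$
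On the other hand, this difference equals $\sgn(\hat v_n-v)\hat I_n(\bm 1_\cE\ind{L\in J})$. By Lemma~\ref{lem:local}(d), it is $(\omega+O(\delta))(\hat v_n-v)+O(\Omega(1))$. Hence
$$R_v=O\big(\delta\,|e_n(\ind{L>v})|+\Omega(1)+1/n\big).$$
The bound on $\|R_v\|$ follows from \eqref{eq:crude}, Lemma~\ref{lem:max} and $n\ge d^2$. In particular, $\|\hat v_n-v\|=O(n^{-1/2})$.

Next, $\ind{L>\hat v_n}=\ind{L>v}-\sgn(\hat v_n-v)\ind{L\in J}$ and $F(v)=\alpha$ give the identity
\begin{equation}\label{eq:id}
R_\mu=-\sgn(\hat v_n-v)\,\hat I_n\big((L'-\lambda)\ind{L\in J}\big)-\lambda\{\hat F_n(\hat v_n)-\alpha\}.
\end{equation}
By Lemma~\ref{lem:local}(d),
$$R_\mu=O\big(M'|\hat v_n-v|+\Omega(L'-\lambda)+1/n\big).$$
By Lemma~\ref{lem:max}, $\|\Omega(L'-\lambda)\|=O(Mn^{-1/2}d^{-1/3}\log d)$. The two choices of $(M,M')$ give the two bounds on $\|R_\mu\|$.
\end{proof}

\subsection{Mean squared errors}

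\begin{theorem}[General case]\label{thm:general}
Suppose that Assumptions~\ref{as:smooth}, \ref{as:cross} and~\ref{as:net} hold. Under RQMC, as $d\to\infty$,
\begin{align}
n\,\E(\hat\mu_n-\mu)^2&=\frac{A_m}{(1-\alpha)^2\sqrt d}\Big\{\sum_{a\in\cZ}\omega_as_a(\eta(a)-\lambda)^2+o(1)\Big\},\label{eq:ipa}\\
n\,\E(\tilde\mu_n-\mu)^2&=\frac{A_m}{(1-\alpha)^2\sqrt d}\Big\{\sum_{a\in\cZ}\omega_as_a\,\eta(a)^2+o(1)\Big\},\label{eq:oracle}\\
n\,\E(\hat v_n-v)^2&=\frac{A_m}{\omega^2\sqrt d}\Big\{\sum_{a\in\cZ}\omega_as_a+o(1)\Big\}.\label{eq:var}
\end{align}
Under Monte Carlo,
\begin{equation}\label{eq:mc}
n\,\E(\hat\mu_n-\mu)^2=\frac{\Var\big((\eta(z)-\lambda)\ind{\ell(z)>v_*}\big)}{(1-\alpha)^2}+o(1),
\end{equation}
and the same holds for $\tilde\mu_n$ with $\lambda$ replaced by $0$.
\end{theorem}

\begin{proof}
We have $(1-\alpha)(\tilde\mu_n-\mu)=e_n(f_0)$ exactly. By Lemma~\ref{lem:lin}, the variables $(1-\alpha)(\hat\mu_n-\mu)$ and $\omega(\hat v_n-v)$ differ from $e_n(f_\lambda)$ and $e_n(\ind{L>v})$ by $o(n^{-1/2}d^{-1/4})$ in $L^2$. The function $\ind{L>v}$ is $f_0$ for the choice $h_j\equiv1$. The three RQMC formulas now follow from Proposition~\ref{prop:owen} and \eqref{eq:jump}. Under Monte Carlo, $n\,\E e_n(f_c)^2=\Var f_c=\Var\zeta_0+o(1)$ by Proposition~\ref{prop:var}.
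\end{proof}

The leading term of \eqref{eq:ipa} vanishes exactly in the balanced case. The next theorem finds the term that replaces it.

\begin{theorem}[Balanced case]\label{thm:balanced}
Suppose that Assumptions~\ref{as:smooth}, \ref{as:cross} and~\ref{as:net} hold and that the problem is balanced, as it is when $\ell$ is monotone. Under RQMC with $m\ge2$,
\begin{equation}\label{eq:main}
n\,\E(\hat\mu_n-\mu)^2=\frac{A_m}{(1-\alpha)^2\,d^{3/2}}\Big\{\sum_{a\in\cZ}\omega_as_aB_{a,m}+o(1)\Big\}.
\end{equation}
For $m=1$, $n\,\E(\hat\mu_n-\mu)^2=(\Lambda+o(1))/\{(1-\alpha)^2d\}$.
\end{theorem}

\begin{proof}
By \eqref{eq:var}, $\|\hat v_n-v\|=O(n^{-1/2}d^{-1/4})$. Lemma~\ref{lem:lin} then gives
$$\sqrt n\,\|R_\mu\|=O(d^{-11/12}+d^{-5/6+\epsilon}\log d)=o(d^{-3/4}).$$
It remains to apply Propositions~\ref{prop:owen} and~\ref{prop:var} to $e_n(f_\lambda)$.
\end{proof}

\begin{remark}
For identical positions the constants above do not depend on $d$. By \eqref{eq:B}, $B_{a,m}=0$ only if $\nu_a=\gamma_a=\beta_a=0$, that is, only if $Y_a=0$ and $\dot\eta(a)=0$. Suppose that $m\ge2$ and that there is one crossing point $a$, with $\dot\eta(a)\ne0$. Then the constants in \eqref{eq:mc} and \eqref{eq:main} are positive, and the gain over Monte Carlo has exact order $d^{3/2}$. If also $\eta(a)\ne0$, then under RQMC
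$$\frac{\E(\tilde\mu_n-\mu)^2}{\E(\hat\mu_n-\mu)^2}\sim\frac{\eta(a)^2}{B_{a,m}}\,d.$$
Lemma~\ref{lem:lin} explains the difference. The estimator $\hat\mu_n$ behaves like $\tilde\mu_n$ with the control variate $\ind{L>v}$, and it supplies the unknown coefficient $\lambda$ automatically.
\end{remark}

\begin{remark}
The choice $h_j=g_j$ is always balanced, with $\beta_a=\gamma_a=1$ and $\nu_a=0$. For this choice $\mu=c_\alpha$, and $\hat c_n-\hat\mu_n=\hat v_n\{\hat F_n(\hat v_n)-\alpha\}/(1-\alpha)$ has $L^2$ norm $O(1/n)$ by Lemma~\ref{lem:loc}. So for $m\ge2$, whether or not $\ell$ is monotone, the CVaR estimator satisfies
$$n\,\E(\hat c_n-c_\alpha)^2=\frac{2A_m}{3(2m-3)(1-\alpha)^2\,d^{3/2}}\Big\{\sum_{a\in\cZ}\omega_as_a^3+o(1)\Big\}.$$
\end{remark}

\section{Examples}\label{sec:ex}

We use the market of \citet{he:sens}, with $d$ assets in place of ten. Each asset has initial price $100$, drift $8\%$ and volatility $20\%$, and each pair has correlation $\rho=0.2$. At the horizon $\tau=1/52$, the prices are
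$$S_j=100\exp(0.06\,\tau+0.2\sqrt\tau\,x_j),\qquad x_j=\sqrt\rho\,z+\sqrt{1-\rho}\,y_j.$$
The options are European, with strike $95$ and maturity $0.25$. The parameter $\theta=3\%$ is the risk-free rate, and $\alpha=0.9$. Let $\tau'=0.25-\tau$, and let $d_1,d_2$ be the usual Black--Scholes arguments at the horizon.

The option prices and their $\theta$-derivatives are $O(1+S_j)$, as are all their derivatives in $\log S_j$. Thus Assumption~\ref{as:smooth} holds. The losses below are nonconstant real analytic functions of normal variables, so their laws have no atoms. In both examples $g_j(a,\cdot)$ is nonconstant, so $s_a>0$.

\subsection{Put Options}

Hold one put on each asset. The loss increases strictly with each $x_j$, so $\dot\ell>0$. Assumption~\ref{as:cross} holds with the single crossing point $a=\Phi^{-1}(\alpha)$. Up to an additive constant, $h_j=95\,\tau'e^{-\theta\tau'}\Phi(-d_2)$. Hence $\dot\eta(a)<0$, and the gain for $m\ge2$ has exact order $d^{3/2}$.

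An approximate evaluation of the constants gives $\eta(a)\approx-1.8$, $\omega_as_a\approx0.36$ and $B_{a,2}\approx1.9$. With $m=2$, the leading terms of $n\times\mathrm{MSE}$ are about $2.4$ for Monte Carlo IPA, $32\,d^{-1/2}$ for RQMC with the true VaR, and $20\,d^{-3/2}$ for RQMC with the estimated VaR. For $d=1000$ and $n=1009^2$, these are $2.4$, $1.0$ and $0.0006$. They are values of the asymptotic formulas, not simulation results.

\subsection{Calls and Puts}

Portfolio~B of \citet{he:sens} holds one call and one put on each asset. The delta $2\Phi(d_1)-1$ of each pair increases strictly from $-1$ to $1$. It follows that $\dot\ell$ has a single zero, at which $\ell$ is maximal. We also have $\ell(+\infty)=-\infty$ and $\ell(0)>\ell(-\infty)$. Since $\alpha>1/2$, the level $v_*$ lies strictly between $\ell(-\infty)$ and $\max\ell$. Assumption~\ref{as:cross} therefore holds with two crossing points.

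Up to an additive constant, $h_j=-190\,\tau'e^{-\theta\tau'}\Phi(d_2)$. So $\eta$ is strictly decreasing and the problem is not balanced. By \eqref{eq:ipa} and \eqref{eq:mc}, the gain has exact order $d^{1/2}$. The lower crossing point lies near $z=-9$, which makes the constant in \eqref{eq:ipa} extremely small. For this portfolio the formula gives the limit, but it should not be used as an approximation at moderate $d$.

\subsection{Principal Components Construction}

\citet{he:sens} generated Portfolio~B from $d$ variables by principal components. In that construction
$$x_j=\sqrt{\rho+(1-\rho)/d}\;z+\sqrt{1-\rho}\,\xi_j,\qquad \bm\xi=\bm Q\bm z',$$
where $\bm z'$ collects the other $d-1$ normal variables. The columns of $\bm Q$ form an orthonormal basis of the vectors with zero sum. For this construction we prove upper bounds only. They hold for every choice of $\bm Q$, and they show that the gain still tends to infinity.

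\begin{proposition}
Use the principal components construction and a scrambled $(0,m,d)$-net, with $m$, $b$ and $n$ as in Assumption~\ref{as:net}. For every $\epsilon>0$, $n\,\E(\hat\mu_n-\mu)^2$ is $O(d^{-1+2\epsilon})$ for the puts and $O(d^{-1/2+\epsilon})$ for Portfolio~B.
\end{proposition}

\begin{proof}
We may assume $\epsilon\le1/100$. Keep $\ell$, $\eta$, $v_*$ and $\lambda$ from the factor construction. The law of $(L,L')$ is unchanged, so $v=v_*+O(\delta^2)$. The vector $\bm\xi$ has the law of $(y_j-\bar y)_j$, where $\bar y$ is the average of the $y_j$. Under this coupling, $x_j=\sqrt\rho\,z^\sharp+\sqrt{1-\rho}\,y_j$ with $z^\sharp-z=O(|z|/d+|\bar y|)$. By Lemma~\ref{lem:local}(a) and the normal tail bound,
\begin{equation}\label{eq:pca}
|L-\ell(z)|+|L'-\eta(z)|=O(\delta)
\end{equation}
outside an event of negligible probability. The same is then true at all $n$ points at once.

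Since $z$ is stratified, the sample quantile of $\ell(z)$ is $v_*+O(1/n)$. Thus $\hat v_n=v_*+O(\delta)$. Every point with a loss between $v$ and $\hat v_n$ therefore has $z$ within $O(\delta)$ of $\cZ$. At such a point $L'-\lambda=O(M)$, where $M=\delta$ for the puts and $M=1$ for Portfolio~B. Two points of the net differ within the first $m$ digits of every coordinate, so they have a joint density and ties have probability zero. Now \eqref{eq:id} gives
$$(1-\alpha)\|\hat\mu_n-\mu\|\le\|e_n(f_\lambda)\|+O\big(M\|e_n(\ind{L>v})\|+1/n\big).$$

Take $c=\lambda$ in $\zeta_0$. By \eqref{eq:pca},
$$\|\ind{L>v}-\ind{\ell(z)>v_*}\|^2=O(\delta),\qquad \|f_\lambda-\zeta_0\|^2=O(\delta^2+M^2\delta).$$
By Lemma~\ref{lem:step}, both $\ind{\ell(z)>v_*}$ and $\zeta_0$ have $V_m=O(n^{-1+\epsilon})$. Proposition~\ref{prop:owen} yields $n\,\E(\hat\mu_n-\mu)^2=O(\delta^2+M^2\delta)$.
\end{proof}

\section{Conclusion}\label{sec:concl}

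For one-factor portfolios, the convergence exponent at fixed $d$ is a poor guide to the value of RQMC in CVaR sensitivity estimation. The gain over Monte Carlo grows at least like $d^{1/2}$. In the balanced case it grows like $d^{3/2}$, provided that VaR is estimated from the same points.

Our proofs use nested scrambling, nets in a base larger than $d$, and fixed $m$. They do not cover the linearly scrambled Sobol' points used in the experiments of \citet{he:sens}. They also say nothing about independent assets, for which Assumption~\ref{as:cross} fails. Extensions to nets in base $2$ and to several factors remain open.

\section{Appendix}

\begin{lemma}\label{lem:step}
Let $\zeta(z,y)=f(z,y)\ind{z\in U}$, where $U$ is a union of at most $C$ intervals, $f\in C^1(\mathbb R^2)$, and $|f|+|\nabla f|\le Ce^{C(|z|+|y|)}$. Regard $\zeta$ as a function on $(0,1)^2$ through $\Phi^{-1}$. Its squared $L^2$ distance from its cell averages on the grid of mesh $1/N$ is $O(N^{-1+\epsilon})$. The implied constant depends only on $C$ and $\epsilon$.
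\end{lemma}

\begin{proof}
The cells that touch the boundary of the square or meet a jump have total area $O(1/N)$. All moments of $\zeta$ are bounded, so H\"older's inequality bounds their contribution by $O(N^{-1+\epsilon})$.

On the other cells we have $|z|,|y|\le\sqrt{2\log N}$, and hence $|\nabla f|\le N^{o(1)}$. Also $(\Phi^{-1})'(u)\le\sqrt{\pi/2}/\min(u,1-u)$. By the Poincar\'e inequality on each cell, these cells contribute at most
$$N^{-2+o(1)}\int_{1/N}^{1/2}u^{-2}\mrd u\le N^{-1+o(1)}.\qedhere$$
\end{proof}

\begin{lemma}\label{lem:max}
In the setting of Lemma~\ref{lem:lin}, suppose that $|\phi|\le M$ on $\cE\cap\{L\in W\}$. Then $\|\Omega(\phi)\|=O(M\sqrt{r/n}\,\log n)$.
\end{lemma}

\begin{proof}
We use the dyadic argument of Rademacher and Menshov. Write $\phi_J=\phi\bm 1_\cE\ind{L\in J}$. For $0\le k\le k_0=\lceil\log_2n\rceil$, let $\mathcal D_k$ be the partition of $W$ into $2^k$ equal intervals. By \eqref{eq:crude} and Lemma~\ref{lem:local}(d),
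$$\E\max_{J\in\mathcal D_k}e_n(\phi_J)^2\le\sum_{J\in\mathcal D_k}\E e_n(\phi_J)^2=O(\|\phi_W\|^2/n)=O(M^2r/n).$$
The same bound holds for $|\phi|$. Any subinterval of $W$ is a disjoint union of at most two intervals from each $\mathcal D_k$ and at most two end pieces. An end piece $J'$ lies in some $J\in\mathcal D_{k_0}$, and
$$|e_n(\phi_{J'})|\le|e_n(|\phi_J|)|+2\,\E|\phi_J|=|e_n(|\phi_J|)|+O(Mr/n).$$
Summing over the $k_0+1$ levels with Minkowski's inequality completes the proof.
\end{proof}

\end{document}
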